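# A Short Proof of the Novelty Detection Bound for Covering Ellipsoids in Kernel-Defined Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularised covering ellipsoid detects novelties by rejecting the points that fall outside it. Dolia, De Bie, Harris, Shawe-Taylor and Titterington bounded its false alarm probability, independently of the dimension, using the PAC-Bayes theorem. We prove their bound from first principles with the same constants. The binomial theorem reduces the problem to the mean of an affine function of three random variables, and one Gaussian identity supplies the three means. The proof needs no exponential moment or convexity property of the Kullback-Leibler divergence, and it is the same in finite and infinite dimensions. We also correct two misprints in the original statement and show that both corrections are necessary.

## 1 Introduction

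In novelty detection one sees a sample from an unknown distribution $\mathcal D$ and seeks a small region that will contain most future points from $\mathcal D$. Kernel methods often use a halfspace or a hypersphere in feature space [12]. Dolia et al. [3] use a regularised minimum volume covering ellipsoid (RMVCE), which adapts to the spread of the data. Their Theorem 2 bounds the probability that this ellipsoid rejects a typical point.

Their proof quotes the PAC-Bayes theorem [9, 13] in the form given by Langford [6], and applies it to a Gaussian prior and posterior as in [7]. Most of the work therefore lies in the quoted theorem. The shortest proofs of it that we know are those of Maurer [8] and Germain et al. [4]. They bound an exponential moment of the Kullback-Leibler divergence, change measure, and then use the joint convexity of the divergence to pass to averaged errors. An infinite-dimensional feature space needs further care, since it carries no Gaussian measure with identity covariance.

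We give a complete proof in less than a page. It keeps the PAC-Bayes outline of averaging over random detectors and reweighting, and it starts from Langford's statistic, the reciprocal of a binomial probability [6]. The simplification is to bound this statistic below by the exponential of an *affine* function of the errors. Averaging then needs only linearity, and the divergence appears only as the final value of the average.

Additionally, we show that the formula printed in [3] for the empirical error has a wrong sign and a wrong exponent, each of which makes the literal statement false. We prove the theorem for the error rates as [3] defines them.

## 2 The Regularised Ellipsoid in Feature Space

We identify each point with its feature vector $\mathbf x$ in a separable real Hilbert space, so that $k(\mathbf x,\mathbf z)=\mathbf x'\mathbf z$. The sample $S=(\mathbf x_1,\dots,\mathbf x_n)$ is drawn independently from a Borel distribution $\mathcal D$. For $\gamma>0$ and weights $\alpha_i\ge0$, let

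$$\mathbf M=\sum_{i=1}^n\alpha_i\mathbf x_i\mathbf x_i'+\gamma\mathbf I,\qquad d_\gamma(\mathbf x,\boldsymbol\alpha)=\mathbf x'\mathbf M^{-1}\mathbf x .$$

The detector with threshold $\theta$ reports a novelty when $d_\gamma(\mathbf x,\boldsymbol\alpha)\ge\theta$.

Let $\mathbf X$ have rows $\mathbf x_i'$, let $\mathbf K=\mathbf X\mathbf X'$, and let $\mathbf A=\operatorname{diag}(\sqrt{\alpha_i})$. Write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $\mathbf{AKA}=(\mathbf{AX})(\mathbf{AX})'$. The nonzero ones are also the nonzero eigenvalues of $(\mathbf{AX})'(\mathbf{AX})=\mathbf M-\gamma\mathbf I$. For $\nu\in(0,1]$, the RMVCE weights $\boldsymbol\alpha^*_\gamma$ solve

$$\max_{\boldsymbol\alpha}\ \log\det(\mathbf{AKA}+\gamma\mathbf I)\quad\text{s.t.}\quad 0\le\alpha_i\le\frac1{\nu n},\quad\sum_i\alpha_i=1. \tag{1}$$

The bound will hold for all weights, so (1) is needed only in Section 4.

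## 3 Statistical Learning Analysis

Let $\tilde F(t)$ be the probability that a standard normal variable exceeds $t$. For $\mu>0$ define

$$f(\mathbf x)=\tilde F\!\left(\mu\,\frac{\theta-d_\gamma(\mathbf x,\boldsymbol\alpha)}{\sqrt{\|\mathbf x\|^4+1}}\right),\qquad \hat q=\frac1n\sum_{i=1}^n f(\mathbf x_i),\qquad q=E_{\mathbf x\sim\mathcal D}f(\mathbf x). \tag{2}$$

These are the stochastic error rates $\hat Q(\mu)_S$ and $Q(\mu)_{\mathcal D}$ of [3]. Indeed, the stochastic detector there draws $(\mathbf V,\tau)$ from a unit-variance Gaussian centred at $(\mu\mathbf M^{-1},\mu\theta)$ and rejects $\mathbf x$ if $\mathbf x'\mathbf V\mathbf x-\tau\ge0$. This score is normal with mean $\mu(d_\gamma-\theta)$ and variance $\|\mathbf x\|^4+1$. Both $\hat q$ and $q$ lie in $(0,1)$, and we write

$$\mathrm{KL}(\hat q\|q)=\hat q\ln\frac{\hat q}{q}+(1-\hat q)\ln\frac{1-\hat q}{1-q}.$$

*The distance as a linear function.* As in [3], we work in the space $H$ of pairs consisting of a Hilbert-Schmidt operator and a real number, with the Frobenius inner product on the first component. Put

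$$\phi(\mathbf x)=(\mathbf x\mathbf x',-1),\qquad \mathbf w=\mu\,(\mathbf M^{-1}-\gamma^{-1}\mathbf I,\ \theta).$$

Then

$$\frac\mu\gamma\|\mathbf x\|^2+\langle\mathbf w,\phi(\mathbf x)\rangle=\mu\bigl(d_\gamma(\mathbf x,\boldsymbol\alpha)-\theta\bigr),\qquad\|\phi(\mathbf x)\|^2=\|\mathbf x\|^4+1. \tag{3}$$

The symmetric operator $\mathbf M^{-1}-\gamma^{-1}\mathbf I$ has finite rank, and its nonzero eigenvalues are $(\lambda_i+\gamma)^{-1}-\gamma^{-1}$ for $\lambda_i>0$. Hence $\mathbf w\in H$ and

$$\|\mathbf w\|^2=\mu^2\left(\sum_{i=1}^n\frac{\lambda_i^2}{\gamma^2(\lambda_i+\gamma)^2}+\theta^2\right). \tag{4}$$

*A Gaussian identity.* Fix an orthonormal basis $(\mathbf e_j)$ of $H$ and independent standard normal variables $\xi=(\xi_j)$, independent of $S$. For each $\mathbf u\in H$, the series $G(\mathbf u)=\sum_j\xi_j\langle\mathbf u,\mathbf e_j\rangle$ converges almost surely and has law $\mathcal N(0,\|\mathbf u\|^2)$. Defining it as the upper limit of the partial sums makes it jointly measurable in $(\xi,\mathbf u)$.

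Let $L=\exp(G(\mathbf w)-\|\mathbf w\|^2/2)$ and $E_{\mathbf w}[\,\cdot\,]=E_\xi[L\,\cdot\,]$. For real $t$,

$$E_{\mathbf w}\,e^{tG(\mathbf u)}=e^{(\|\mathbf w+t\mathbf u\|^2-\|\mathbf w\|^2)/2}=e^{t\langle\mathbf w,\mathbf u\rangle+t^2\|\mathbf u\|^2/2}. \tag{5}$$

So $E_{\mathbf w}$ is the expectation for a probability measure (take $t=0$), under which $G(\mathbf u)$ has law $\mathcal N(\langle\mathbf w,\mathbf u\rangle,\|\mathbf u\|^2)$.

We can now state the bound.

**Theorem 1** ([3, Theorem 2], with the empirical error given by (2)). *Let $\gamma,\mu>0$ and $\delta\in(0,1)$, and let $\mathcal D$ be any distribution. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, all thresholds $\theta$ and all weights $\boldsymbol\alpha$, including $\boldsymbol\alpha_\gamma^*$, satisfy*

$$P_{\mathbf x\sim\mathcal D}\bigl(d_\gamma(\mathbf x,\boldsymbol\alpha)\ge\theta\bigr)\le2q \tag{6}$$

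*and*

$$\mathrm{KL}(\hat q\|q)\le\frac1n\left[\frac{\mu^2}2\left(\sum_{i=1}^n\frac{\lambda_i^2}{\gamma^2(\lambda_i+\gamma)^2}+\theta^2\right)+\ln\frac{n+1}\delta\right]. \tag{7}$$

The event constructed in the proof depends on $\mu$ and $\gamma$ only through $\mu/\gamma$. In practice, therefore, only this ratio has to be chosen before seeing the data.

*Proof.* Inequality (6) holds because $f\ge1/2$ wherever $d_\gamma\ge\theta$.

For (7), say that $\mathbf x$ is *flagged* if $\frac\mu\gamma\|\mathbf x\|^2+G(\phi(\mathbf x))\ge0$. This rule depends on $\xi$ but not on $S$. Let $p$ be the $\mathcal D$-measure of the flagged set, let $N$ be the number of indices $i$ with $\mathbf x_i$ flagged, and put

$$B=\binom nN p^N(1-p)^{n-N},$$

with the conventions $0^0=1$ and $1/0=\infty$. For fixed $\xi$, the count $N$ is binomial and $B$ is the probability of its observed value. Each value of positive probability thus contributes exactly $1$ to $E_S[1/B]$, so $E_S[1/B]\le n+1$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over $S$,

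$$E_\xi[1/B]\le\frac{n+1}\delta. \tag{8}$$

Fix such a sample, and any $\boldsymbol\alpha$ and $\theta$. By (3) and (5), under $E_{\mathbf w}$ each point $\mathbf x$ is flagged with probability $f(\mathbf x)$. Summing over $S$, integrating over $\mathcal D$, and taking $\mathbf u=\mathbf w$ in (5) give, respectively,

$$E_{\mathbf w}N=n\hat q,\qquad E_{\mathbf w}\,p=q,\qquad E_{\mathbf w}\ln L=\tfrac12\|\mathbf w\|^2. \tag{9}$$

Put $r=\hat q/q$, $s=(1-\hat q)/(1-q)$ and $T=rp+s(1-p)$, so that $E_{\mathbf w}T=1$. The product $B\,r^Ns^{n-N}$ is one term of the binomial expansion of $T^n$, whence

$$B\,r^Ns^{n-N}\le T^n\le e^{n(T-1)}. \tag{10}$$

Using (8), (10), Jensen's inequality for the exponential, and (9), we obtain

$$\begin{aligned}
\frac{n+1}\delta\ \ge\ E_{\mathbf w}\frac1{LB}
&\ \ge\ E_{\mathbf w}\exp\bigl(N\ln r+(n-N)\ln s-n(T-1)-\ln L\bigr)\\
&\ \ge\ \exp\bigl(n\hat q\ln r+n(1-\hat q)\ln s-\tfrac12\|\mathbf w\|^2\bigr).
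\end{aligned}$$

The last exponent is $n\,\mathrm{KL}(\hat q\|q)-\frac12\|\mathbf w\|^2$. Taking logarithms and substituting (4) gives (7). ∎

*Relation to earlier proofs.* The embedding and the centring at $\mu\gamma^{-1}\mathbf I$ come from [3], and step (8) comes from [6]. Gaussian randomisation of a linear classifier, the one-dimensional calculation of its error and the factor 2 are standard in margin bounds [7, 10, 4]. The weight $L$ is the Cameron-Martin density [1], of which we need only (5).

The saving comes from (10), an elementary instance of the variational description of the divergence. Related affine exponents occur in Catoni's bounds [2], with a parameter fixed before sampling, and [11] derives such bounds from the PAC-Bayes theorem. Jang et al. [5] allow a data-dependent parameter by means of a regret bound for betting. Here (10) holds pointwise for all $r,s>0$, so we may choose them after seeing the sample. Table 1 compares the ingredients.

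**Table 1.** Ingredients of a complete proof of Theorem 1.

| Task | Through the PAC-Bayes theorem | Here |
|---|---|---|
| Linking the sample to the divergence | Exponential moment of $n\,\mathrm{KL}$ [4, 8], or (8) with an entropy estimate [6] | (8) and the binomial theorem |
| Passing to averaged errors | Joint convexity of KL and a second use of Jensen's inequality | Linearity |
| Complexity term | Divergence between two Gaussian measures | Identity (5) |
| Stochastic error | A separate Gaussian calculation | Identity (5) |
| Infinite dimension | Measures on a larger space, or a limiting argument | The same proof |

## 4 Examples: the two corrections

The statement in [3] prints the empirical error as

$$\frac1n\sum_{i=1}^n\tilde F\!\left(\mu\,\frac{d_\gamma(\mathbf x_i,\boldsymbol\alpha^*_\gamma)-\theta}{\sqrt{\|\mathbf x_i\|^2+1}}\right).$$

This differs from (2) in the sign of the numerator and the power of $\|\mathbf x_i\|$. The power is immaterial when $k(\mathbf x,\mathbf x)=1$, as for the Gaussian kernel used in the experiments of [3]. We show that if either misprint is kept, there may be no number $q$ at all that satisfies (6) and (7). Take $\delta=1/2$ and $n\ge2$.

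*The sign.* Let $\mathcal D$ be concentrated at one unit vector, and take $\gamma=1$, $\theta=1/4$ and $\mu=4\sqrt2$. Then $d_\gamma=1/2$, so the false alarm probability is $1$. With the printed sign and either power, the empirical error is $\tilde F(1)$. By (4), $\frac12\|\mathbf w\|^2=5$.

*The power.* Let $\mathcal D$ be uniform on $n^3$ orthogonal vectors of squared norm $\sqrt n$, and take

$$\gamma=n^{-1/2},\qquad\theta=n,\qquad\mu=\frac2n\sqrt{\sqrt n+1}.$$

With probability at least $1-1/(2n)$ the sample points are distinct. The objective in (1) is then $\sum_i\log(\alpha_i\sqrt n+\gamma)$, so strict concavity gives $\alpha_i^*=1/n$ and $\lambda_i=\gamma$. The distance $d_\gamma$ equals $n/2$ on the sample and $n$ on the rest of the support, so the false alarm probability is $1-n^{-2}$. With the correct sign and the printed power, the empirical error is again $\tilde F(1)$. By (4), $\frac12\|\mathbf w\|^2=\frac52(\sqrt n+1)$.

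In both examples (6) forces $q\ge3/8>\tilde F(1)$. The left side of (7) is then at least the positive constant $\mathrm{KL}(\tilde F(1)\,\|\,3/8)$, while the right side tends to zero. For large $n$ the statement therefore fails with probability greater than $\delta$.

## 5 Conclusions

We have proved the false alarm bound for the kernel RMVCE, with its original constants and without quoting a generalisation theorem. The probabilistic part uses Markov's inequality, the binomial theorem, the normal moment generating function and one application of Jensen's inequality. The argument covers unbounded kernels and infinite-dimensional feature spaces, and it allows the weights and the threshold to depend on the data in any way.
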